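# Replacing Max by Sum or Mean Has Doubly Exponential Cost in Simple Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga proved that graph neural networks (GNNs) with max aggregation are uniformly less expressive than those with mean or sum. We determine what these inclusions cost, counting neurons and *channels*, that is, scalar aggregations. Fix $d\ge3$ label bits. Turning a max GNN with $n$ channels into an equivalent simple GNN (rational weights, ReLU or threshold activations) with sum or mean takes $2^{\Theta(2^n)}$ channels and neurons in the worst case. The hard instance has $O(n)$ neurons and weights of $O(2^n)$ bits. The lower bound allows any depth and global readout. For mean, it also allows arbitrary combination functions over the rationals.

The proof gives an exact result as well. Consider the test for a neighbour whose label is related to one's own, for a relation with an empty column. The least number of rational mean channels for this test is the least rank of a non-negative rational matrix whose support is the relation. Hence the thermometer encoding of Hauke and Wałęga is optimal over the rationals. We also show that no rational simulation of max by mean covers all rational values, and that mean can in turn be exponentially cheaper than max as $d$ grows.

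## 1 Introduction

The uniform expressiveness of a GNN architecture is the set of classifiers it can compute on graphs of all sizes. Its study through logic began with Barceló et al. (2020) and is surveyed by Kuusisto and Lutz (2026). One recurring finding is that max is the weakest of the standard aggregation functions. On Boolean labels it yields exactly modal logic, which sum can express, and which mean can express when discontinuities are allowed (Schönherr and Lutz 2026).

Hauke and Wałęga (2026), henceforth HW, prove that max is strictly weaker than both sum and mean. They do so with and without readout, and for both general and simple GNNs (their Theorems 15 and 21). To simulate max by mean, they list the finitely many values that can be sent and spend one coordinate on each. This is their *thermometer encoding* (Lemmas 19 and 20). Rosenbluth, Toenshoff, and Grohe (2023) pay a similar price, size $O(1/\varepsilon)$, to approximate max by sum within $\varepsilon$. They leave open whether a cheaper construction exists.

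Known lower bounds do not settle the matter. Those of Wagstaff et al. (2019) and Corso et al. (2020) concern one round of continuous aggregation of real inputs. A deep GNN on an undirected graph has more options, since a node can question its neighbours and might find their maximum by binary search. Grohe and Rosenbluth (2024) and Rosenbluth (2026) do treat many rounds, but prove limits on expressive and distinguishing power. Here the classifiers are known to be expressible, and the issue is size. We ask:

- Can depth, readout, or better combination functions improve on the thermometer encoding?
- How much larger must a GNN become when max is replaced by mean or sum?

Table 1 answers the second question. Its first two rows give a tight doubly exponential bound for the simple GNNs of HW. Its last two rows show that restrictions on the target network are necessary.

| Target GNNs (readout allowed) | Lower bound | Upper bound |
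|---|---|---|
| mean, simple or arbitrary over $\mathbb Q$ | $q-1$ | $Q$ |
| sum, simple | $\sqrt{q-1}$ | $Q$ |
| sum, Lipschitz over $\mathbb R$, with a margin | $(q-1)/(2L)$ with $L$ layers | $Q$ |
| mean, arbitrary over $\mathbb R$ | | $n$ |
| sum, arbitrary over $\mathbb Q$ | | $n+1$ |

*Table 1: Worst-case number of channels needed to replace $n$ max channels, where $d\ge3$, $q=2^{(d-2)2^{n-1}+2}$, and $Q=2^{(d+1)2^{n-1}}$.*

Our main tool is an adversary that refines a graph one layer at a time, without altering anything the network has already computed. It shows that, for detecting a related neighbour, many rounds of rational mean aggregation need as many channels as one round. This answers the first question negatively.

Section 2 fixes notation and Section 3 presents the adversary. Section 4 gives exact channel counts for mean and max. Section 5 proves the doubly exponential bound. Section 6 treats real features, including the approximation question above, and Section 7 lists what remains open.

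## 2 Preliminaries

**Graphs** Graphs are finite, simple, and undirected. Each node $v$ has a label $\lambda(v)\in\Lambda=\{0,1\}^d$, where $d\ge1$, and a neighbourhood $N_G(v)$. A *classifier* accepts or rejects each pointed graph $(G,v)$. Two classifiers are *equivalent* if they agree on all pointed graphs.

**Graph Neural Networks** A GNN with $L$ layers computes vectors $\lambda^{(0)}(v)=\lambda(v),\dots,\lambda^{(L)}(v)$ and applies a classification function to the last one. Layer $\ell$ has a set of *channels*, possibly empty. A channel applies `sum`, `mean`, or `max` to one coordinate of $\lambda^{(\ell-1)}$, which we call the value *sent*. A *local* channel aggregates over $N_G(v)$, and a *readout* channel over all nodes. The empty multiset aggregates to $0$. A combination function maps $\lambda^{(\ell-1)}(v)$ and the channel results at $v$ to $\lambda^{(\ell)}(v)$.

We write ACR-GNN(`mean`) if all channels use `mean`, and similarly for other functions or sets of functions. We write AC-GNN if there are no readout channels. This is the model of HW, except that we omit aggregated coordinates that the combination function ignores.

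A GNN is *rational* if its combination functions map rational vectors to rational vectors. They need not be continuous or computable. A GNN is *simple* if it classifies by a threshold and each combination function is a rational affine map followed by $\mathsf{ReLU}$ or by $\mathbb 1_{>0}$. As in HW's Theorem 21, both activations may occur. Simple GNNs are rational.

**Size** We write $C$ for the total number of channels. The number of *neurons* is the sum of the dimensions of $\lambda^{(0)},\dots,\lambda^{(L)}$. With a single aggregation function, it is at least $C/2$ and at least $L$.

**Relations** Let $R\subseteq A\times B$, with $A$ and $B$ finite, and put $Z_a=\{b\mid(a,b)\notin R\}$. An *empty column* is an element of $B$ that belongs to every $Z_a$. We use two parameters.

- $\rho(R)$ is the least rank of a rational $A\times B$ matrix that is positive on $R$ and zero elsewhere. It is a variant of nondeterministic rank (de Wolf 2003).
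- $\phi(R)$ is the least number of relations of the form $\{(a,b)\mid g(a)<f(b)\}$, for real-valued $f$ and $g$, whose union is $R$. It is the Ferrers, or biorder, dimension of the complement of $R$ (Doignon, Ducamp, and Falmagne 1984).

The strict order $<_q$ on $q\ge2$ elements has an empty column, and $\phi(<_q)=1$. A matrix with this support is strictly upper triangular with non-zero superdiagonal, so $\rho(<_q)=q-1$.

## 3 A Rank Lower Bound for Mean and Sum

We first describe the graphs available to the adversary. Let $\Delta$ be the set of rational probability vectors indexed by $B$.

**Definition 1.** *A* frame *is a graph $H$ with disjoint non-empty node sets $A$ and $B$ such that no edge has both ends in $A\cup B$. An* expansion *$T$ of the frame has finitely many* classes *over each node of $H$.*

- *Over a node $h\notin A$ there is one class, also called $h$, of mass $\mu_h=1$.*
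- *Each class $u$ over $a\in A$ has a rational mass $\mu_u>0$ and a* profile *$p_u\in\Delta$. For each $a$, the sum of $\mu_up_u$ over these classes is the uniform probability vector.*

*The symmetric* density *$D(u,w)$ is $1$ if $u$ and $w$ lie over adjacent nodes of $H$. It is $p_u(b)$ if $u$ lies over $A$ and $w=b\in B$. All remaining densities are $0$.*

Call a positive integer $N$ *admissible* if all numbers $N\mu_u$ and $N\mu_wD(u,w)$ are integers. The graph $T_N$ has $N\mu_u$ nodes in class $u$, labelled like the underlying node of $H$. Each of them has exactly $k=N\mu_wD(u,w)$ neighbours in class $w$. To build it, for each unordered pair of classes, join node $i$ of $u$ to nodes $ik,\dots,ik+k-1$ of $w$, modulo $N\mu_w$. Each node of $w$ then has $N\mu_uD(u,w)$ neighbours in $u$, as required.

A classifier *tests* $R\subseteq A\times B$ on the frame if the following holds in every graph $T_N$: a node over $a\in A$ is accepted exactly when it has a neighbour over some $b$ with $(a,b)\in R$.

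For the next two lemmas, fix a frame and a GNN $\mathcal N$ that is either a rational ACR-GNN(`mean`) or a simple ACR-GNN(`sum`, `mean`). The first lemma is a standard observation; compare Rosenbluth, Toenshoff, and Grohe (2023).

**Lemma 2.** *For every expansion $T$, class $u$, and $\ell\le L$, there is a vector $x^{(\ell)}(u)$ of polynomials in $\mathbb Q[N]$ that gives $\lambda^{(\ell)}$ on class $u$ of $T_N$ for all large admissible $N$. Their degrees are at most the number of layers among $1,\dots,\ell$ that have a sum channel.*

*Proof.* We use induction on $\ell$. If each class $w$ sends $x(w)$, then local sum and mean channels return, at class $u$,

$$N\sum_w\mu_wD(u,w)x(w)\qquad\text{and}\qquad\frac{\sum_w\mu_wD(u,w)x(w)}{\sum_w\mu_wD(u,w)},\tag{1}$$

with $0/0=0$. For readout, replace $D$ by $1$. If all channels use mean, all values are rational constants. In a simple GNN, each activation is applied to a polynomial, whose sign is constant for large $N$. The outcome is that polynomial, $0$, or $1$. □

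For a local channel $t$, let $x_t\in\mathbb Q[N]^B$ list the polynomials sent by the classes in $B$. Write $x_t=\sum_jx_{t,j}N^j$ with $x_{t,j}\in\mathbb Q^B$. Let $V_\ell(T)\subseteq\mathbb Q^B$ be spanned by the all-ones vector $\mathbf 1$ and the vectors $x_{t,j}$ for local channels $t$ in layers $1,\dots,\ell$. Note that $V_{\ell+1}(T)$ depends only on $x^{(0)},\dots,x^{(\ell)}$.

The next lemma lets the adversary introduce a new profile unnoticed.

**Lemma 3.** *Let $u$ be a class of $T$ with profile $p$. Let $p'\in\Delta$ satisfy $\operatorname{supp}p'\subseteq\operatorname{supp}p$ and $p-p'\perp V_\ell(T)$. Then $u$ can be replaced by two classes $u',u''$, giving an expansion in which:*

- *$u'$ has profile $p'$, and the profile of $u''$ has the same support as $p$;*
- *for all $i\le\ell$, both new classes have the old vector $x^{(i)}(u)$, and all other classes keep their vectors $x^{(i)}$.*

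*Proof.* For a small rational $\varepsilon>0$, the vector $p''=(p-\varepsilon p')/(1-\varepsilon)$ lies in $\Delta$ and has the same support as $p$. Moreover, $p-p''\perp V_\ell(T)$. Give $u'$ and $u''$ the masses $\varepsilon\mu_u$ and $(1-\varepsilon)\mu_u$ and the profiles $p'$ and $p''$. This yields an expansion, and every other class $w$ satisfies

$$\mu_{u'}D(w,u')+\mu_{u''}D(w,u'')=\mu_uD(w,u).$$

We prove the second item by induction on $i$, the case $i=0$ being clear. In layer $i\le\ell$, both new classes send what $u$ sent, and the other classes send what they sent before. By the last equation, the local results at old classes are unchanged. Readouts are unchanged because $\mu_{u'}+\mu_{u''}=\mu_u$.

At $u'$, the denominator in (1) equals the old one at $u$, since both profiles sum to $1$. For a local channel $t$ of layer $i$, the numerator differs from the old one by $\sum_b(p'(b)-p(b))x_t(b)$. This is zero because $p-p'\perp V_\ell(T)$. The same holds at $u''$. All combination functions therefore receive the same inputs as before. □

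**Theorem 4.** *Suppose that $\mathcal N$ has $C$ channels and $L$ layers, and tests a relation $R$ with an empty column on some frame.*

- *If $\mathcal N$ is a rational ACR-GNN(`mean`), then $C\ge\rho(R)$.*
- *If $\mathcal N$ is a simple ACR-GNN(`sum`, `mean`), then $C\cdot\min(C,L)\ge\rho(R)$.*

*Proof.* Put $m=C$ in the first case and $m=C\min(C,L)$ in the second. By Lemma 2, each $x_t$ is constant in the first case and has degree below $\min(C,L)$ in the second. Hence $\dim V_L(T)\le m+1$ for every $T$.

Let $r_a\in\Delta$ be uniform on the non-empty set $Z_a$. For a subspace $V\subseteq\mathbb Q^B$, define

$$K_a(V)=\{p\in\Delta\mid p-r_a\perp V\}.$$

This set contains $r_a$ and is closed under averaging. So it has a member whose support contains the supports of all members. Call such a member *full*.

We construct expansions $T^0,\dots,T^L$ such that, over each $a\in A$, some class of $T^\ell$ has a profile that is full in $K_a(V_\ell(T^\ell))$. For $T^0$, take one class over each $a$, with mass $1$ and the uniform profile on $B$.

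Given $T^\ell$, let $V=V_\ell(T^\ell)$ and $V'=V_{\ell+1}(T^\ell)\supseteq V$. For each $a$, let $p$ be its full profile and choose a full member $p'$ of $K_a(V')\subseteq K_a(V)$. Then $\operatorname{supp}p'\subseteq\operatorname{supp}p$ and $p-p'\perp V$, so Lemma 3 creates a class with profile $p'$. This step preserves $x^{(0)},\dots,x^{(\ell)}$ on $B$, and hence both $V$ and $V'$. Performing it for each $a$ in turn gives $T^{\ell+1}$.

Now let $V=V_L(T^L)$, fix $a$, and let $p$ be its full profile. Apply Lemma 3 once more, with $\ell=L$ and $p'=r_a$. For large admissible $N$, the two new classes have equal final vectors. The class with profile $r_a$ is rejected, so the other is rejected too. Thus $\operatorname{supp}p\subseteq Z_a$, and every member of $K_a(V)$ is supported in $Z_a$.

It follows that no $y\in V^\perp$ has a non-negative, non-zero restriction to $B\setminus Z_a$. Otherwise, since $y\perp\mathbf 1$, the vector $r_a+\varepsilon y$ would belong to $K_a(V)$ for small rational $\varepsilon>0$.

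Stiemke's theorem (1915), which holds over $\mathbb Q$, says that a subspace containing no non-zero non-negative vector is orthogonal to a vector with all entries positive. Apply it to the restriction of $V^\perp$ to $B\setminus Z_a$, and extend the resulting vector by zeros. We obtain $M_a\in V^{\perp\perp}=V$ that vanishes on $Z_a$ and is positive elsewhere. If $Z_a=B$, take $M_a=0$.

The matrix with rows $M_a$ is positive on $R$ and zero elsewhere. All its rows vanish at the empty column, whereas $\mathbf 1\in V$ does not. Its rank is therefore at most $\dim V-1\le m$. □

As a first application, we show that the finiteness assumption in HW's Lemma 19 is necessary over $\mathbb Q$. Let $P$ be the first label bit. As in HW, the *$P$-ratio* of a node is the fraction of its neighbours that satisfy $P$. Let $\mathrm{UP}_{\rm ratio}$ accept the nodes that have a neighbour with a strictly larger $P$-ratio.

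**Corollary 5.** *$\mathrm{UP}_{\rm ratio}$ is expressible by a simple AC-GNN with one mean channel and one max channel. It is not expressible by any rational ACR-GNN(`mean`) or any simple ACR-GNN(`sum`, `mean`).*

*Proof.* For the first claim, compute the ratio with mean, take the maximum over neighbours, and subtract.

For the second, take nodes $a_1,\dots,a_q,b_1,\dots,b_q$ that do not satisfy $P$. Attach $i$ private leaves satisfying $P$ to each of $a_i$ and $b_i$. In every $T_N$, a node over $a_i$ or $b_i$ has $iN$ neighbours satisfying $P$ and $N$ other neighbours, so its ratio is $i/(i+1)$. Nodes over leaves have ratio $0$. Thus $\mathrm{UP}_{\rm ratio}$ tests $<_q$ for every $q$, and Theorem 4 excludes every finite $C$. □

So although max is weaker than mean, adding it to rational mean GNNs makes them strictly stronger.

## 4 Exact Cost of Detecting a Related Neighbour

For $R\subseteq\Lambda\times\Lambda$, let $\Diamond_R$ accept $v$ if $(\lambda(v),\lambda(w))\in R$ for some neighbour $w$. For these classifiers the mean bound is exact, and there is an exact counterpart for max.

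**Theorem 6.** *Let $R\subseteq\Lambda\times\Lambda$ have an empty column. The least number of channels needed to express $\Diamond_R$ is:*

- *exactly $\rho(R)$ for rational ACR-GNN(`mean`);*
- *between $\sqrt{\rho(R)}$ and $\rho(R)$ for simple ACR-GNN(`sum`);*
- *exactly $\phi(R)$ for arbitrary ACR-GNN(`max`).*

*The upper bounds are attained by simple ReLU AC-GNNs whose channels all lie in one layer.*

*Proof.* We begin with the upper bounds. A first layer computes the indicators $e_a=\mathsf{ReLU}(1-\|\lambda(v)-a\|_1)$ for $a\in\Lambda$; the distance is affine in the bits of $\lambda(v)$. Every function of the label is linear in these indicators.

Let $M$ witness $\rho(R)$, and choose $\rho(R)$ of its rows $f_t$ that span all its rows. Each node $w$ sends the non-negative numbers $f_t(\lambda(w))$. For each $a$, the mean or sum $z_a$ of $M(a,\lambda(w))$ over the neighbours $w$ is a linear combination of the channel results. The network outputs

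$$1-\sum_a\mathsf{ReLU}(e_a-z_a)=\min(1,z_{\lambda(v)}),$$

which is positive exactly when $\Diamond_R$ holds.

For max, let the pairs $f_t,g_t$ witness $\phi(R)$. We may assume that their values are positive integers. The network tests whether $\sum_t\mathsf{ReLU}(\max_wf_t(\lambda(w))-g_t(\lambda(v)))$ is positive.

The lower bounds for mean and sum follow from Theorem 4, using the edgeless frame in which $A$ and $B$ are copies of $\Lambda$.

For the last lower bound, let an ACR-GNN(`max`) express $\Diamond_R$. We consider bipartite graphs with one side $B$ a copy of $\Lambda$. In such a graph, let $f_t(b)$ be the value sent by $b$ in local channel $t$, and put

$$g_t(a)=\max_{b\in Z_a}f_t(b),\qquad S_a^\ell=\{b\mid f_t(b)\le g_t(a)\text{ for all local }t\text{ in layers}\le\ell\}.$$

Suppose that some node $u$ has label $a$ and neighbourhood $S_a^\ell$. Add a node $u'$ with label $a$ and a neighbourhood $S$ such that $Z_a\subseteq S\subseteq S_a^\ell$. By induction on layers up to $\ell$, old nodes keep their vectors and $u'$ gets those of $u$. Indeed, both $u$ and $u'$ receive $g_t(a)$ in channel $t$, and every aggregation that includes $u'$ already included $u$. In particular, none of the sets $S^\ell_{a'}$ and $S^{\ell+1}_{a'}$ changes.

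Start with one node labelled $a$ adjacent to $S_a^0=B$, for each $a$. Successively add nodes with neighbourhoods $S_a^1$ for all $a$, then $S_a^2$, and so on up to $S_a^L$. A further node with label $a$ and neighbourhood $Z_a$ would be rejected, and would have the same final vector as the node with neighbourhood $S_a^L$. Hence $S_a^L=Z_a$ for all $a$. This says that $R=\bigcup_t\{(a,b)\mid g_t(a)<f_t(b)\}$, so $C\ge\phi(R)$. □

**Corollary 7.** *Read labels as binary numbers. The classifier "some neighbour has a larger label" needs one max channel, but exactly $2^d-1$ channels in a rational ACR-GNN(`mean`).*

The thermometer encoding of $2^d$ values has exactly $2^d-1$ non-constant coordinates. Depth, readout, and arbitrary rational combination functions cannot save even one of them.

There is also an exponential gap in the other direction. We use the unique-disjointness matrix (de Wolf 2003; Fiorini et al. 2015) and the following bound of Kaibel and Weltge (2015). If $X$ and $Y$ are families of subsets of a $k$-element set and $|a\cap b|\ne1$ for all $(a,b)\in X\times Y$, then $X\times Y$ contains at most $2^k$ disjoint pairs.

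**Corollary 8.** *For $d\ge2$, some classifier $\Diamond_R$ is expressible by a simple ReLU AC-GNN(`mean`) with $O(d^2)$ neurons, but needs at least $\frac13(9/8)^{(d-1)/2}$ channels in an ACR-GNN(`max`).*

*Proof.* Put $k=d-1$ and let $R$ be the support of

$$M(a,b)=b_d\Big(1-\sum_{i\le k}a_ib_i\Big)^2.$$

Columns with $b_d=0$ are empty. To compute the mean of $M(\lambda(v),\lambda(w))$, expand $M$ into $O(d^2)$ monomials, average their $b$-parts, and multiply by their $a$-parts. Each product takes one neuron, since $yc_1\cdots c_r=\mathsf{ReLU}(y+c_1+\dots+c_r-r)$ for $y\in[0,1]$ and bits $c_i$.

For the lower bound, restrict to $a_d=b_d=1$ and view labels as subsets of $\{1,\dots,k\}$. All $3^k$ disjoint pairs lie in $R$. Consider a relation $F=\{(a,b)\mid g(a)<f(b)\}\subseteq R$. Sort the columns by $f$ and cut them into at most $s=\lceil2^{k/2}\rceil$ consecutive blocks, each of size at most $s$.

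Each row of $F$ consists of whole blocks and fewer than $s$ further entries. A block, together with the rows that contain all of it, accounts for at most $2^k$ disjoint pairs. So $F$ contains at most $(2s-1)2^k\le3\cdot2^{3k/2}$ disjoint pairs. Hence $\phi(R)\ge\frac13(9/8)^{k/2}$, and Theorem 6 applies. □

## 5 The Cost of Eliminating Max

We now fix the label dimension and let the network grow. The upper bound is a count of the resources in HW's construction, applied one channel at a time.

**Proposition 9.** *Every ACR-GNN(`max`) with $n\ge1$ channels is equivalent to a simple ACR-GNN(`mean`) and to a simple ReLU ACR-GNN(`sum`). Each has at most $2^{(d+1)2^{n-1}}$ channels and $2^{O(d2^n)}$ neurons, outputs $0$ or $1$, and uses readout only if the given network does.*

*Proof.* Order the channels by layer. The *$k$-state* of a node consists of its label and the results of the first $k$ channels. It determines the value sent in channel $k+1$. If $s_k$ states occur across all graphs, then $s_0=2^d$ and $s_{k+1}\le s_k(s_k+1)\le2s_k^2$. Thus $s_k\le\frac12\,2^{(d+1)2^k}$.

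The new network maintains indicators $e_\sigma$ of the $k$-states. Let $u_1<\dots<u_j$, where $j\le s_k$, be the values that can be sent in channel $k+1$. For each $i$, aggregate the bit "my value is at least $u_i$" and apply $\mathbb 1_{>0}$, obtaining $\theta_i$. With sum, $\mathsf{ReLU}(y)-\mathsf{ReLU}(y-1)$ can replace the threshold.

Put $\theta_0=1$ and $\theta_{j+1}=0$. Then $\mathsf{ReLU}(e_\sigma+\theta_i-\theta_{i+1}-1)$ indicates that the $k$-state is $\sigma$ and the maximum is $u_i$, where $i=0$ stands for the empty multiset. Sums of these bits indicate the $(k+1)$-states. The output is the sum of the indicators of accepting $n$-states. This uses at most $\sum_{k<n}s_k\le2^{(d+1)2^{n-1}}$ channels and $O(\sum_{k<n}s_k^2)$ neurons. □

For the lower bound we need a network in which each channel really does almost square the number of values. Let $d\ge3$ and $h_k=2^{(d-2)2^k+1}$, so that $2h_0=2^d$ and $2h_{k+1}=h_k^2$. Put

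$$q=2h_{n-1}=2^{(d-2)2^{n-1}+2}.$$

The network $\mathcal D_n$ stores at each node an integer $0\le x_k<2h_k$ and a counter $z_k$. Initially $x_0$ is the label read in binary, and $z_0=0$. For $k=0,\dots,n-2$ it computes

$$\begin{aligned}
s_k&=\mathsf{ReLU}(x_k-h_k+1)-\mathsf{ReLU}(x_k-h_k),\\
y_k&=\mathsf{ReLU}(x_k-h_k-h_kz_k),\\
x_{k+1}(v)&=h_k\max_{w\in N_G(v)}y_k(w)+x_k(v)-h_ks_k(v),\\
z_{k+1}&=z_k+s_k.
\end{aligned}$$

Here $s_k$ is the leading bit of $x_k$. The first time this bit is $1$, the node sends its remaining bits, and at all other times it sends $0$. Each node then prepends the bits it receives to its own remaining bits. In particular, $x_{k+1}<h_k^2=2h_{k+1}$. Finally, $\mathcal D_n$ accepts $v$ if

$$\max_{w\in N_G(v)}\mathsf{ReLU}\big(x_{n-1}(w)-qz_{n-1}(w)\big)>x_{n-1}(v).$$

Initialisation takes one layer. Each step takes two, as does the final test. Thus $\mathcal D_n$ is a simple ReLU AC-GNN(`max`) with $n$ channels and $2n+1$ layers, each of output dimension at most five.

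Say that a graph $G$ *lies over* a frame $(H,A,B)$ if there is a label-preserving map $\pi$ from its nodes to those of $H$ such that:

1. every neighbour of $\pi(v)$ is the image of a neighbour of $v$;
2. every edge of $G$ maps to an edge of $H$ or to a pair with one node in $A$ and one in $B$.

Every graph $T_N$ lies over its frame.

**Lemma 10.** *There is a frame with $A=\{a_1,\dots,a_q\}$ and $B=\{b_1,\dots,b_q\}$ such that, in every graph lying over it, $\mathcal D_n$ accepts a node over $a_i$ exactly when it has a neighbour over some $b_j$ with $j>i$.*

*Proof.* We first make an observation. Let $\pi:G\to H$ preserve labels and satisfy condition 1. Suppose that every edge of $G$ maps to an edge of $H$ or to a pair of nodes that have $z_k=0$ in $H$. Then $v$ and $\pi(v)$ have the same $x_i$ and $z_i$ for all $i\le k$. Indeed, a node with $z_k=0$ has $y_i=0$ for all $i<k$. So, by induction on $i$, the nodes $v$ and $\pi(v)$ receive the same set of non-zero messages in each step $i<k$.

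Next, for $k\le n-1$ and $0\le x<2h_k$, we construct a rooted tree $Y_k(x)$. Its root will have $x_k=x$ and $z_k=0$, and all its other nodes will have $z_k\ge1$. Let $Y_0(x)$ be one node labelled $x$.

For the inductive step, write $x=h_kx'+x''$ with $0\le x',x''<h_k$. Join the root $r$ of $Y_k(x'')$ to the root $r'$ of $Y_k(h_k+x')$, and take $r$ as the new root. By the observation, the new edge does not affect $x_k$ or $z_k$. In step $k$, node $r'$ sends $x'$ and all other nodes send $0$. Hence $x_{k+1}(r)=x$, $z_{k+1}(r)=0$, and $z_{k+1}(r')=1$, as required.

Let $H$ consist of two copies of $Y_{n-1}(i-1)$ for each $1\le i\le q$, with roots $a_i$ and $b_i$. The observation applies, with $k=n-1$, to every graph lying over this frame. So nodes over $a_i$ or $b_i$ hold $i-1$ and send it in the final test, and all other nodes send $0$. □

**Theorem 11.** *Let $d\ge3$ and $n\ge1$. Every rational ACR-GNN(`mean`) equivalent to $\mathcal D_n$ has at least $q-1$ channels. Every simple ACR-GNN(`sum`, `mean`) equivalent to $\mathcal D_n$ has at least $\sqrt{q-1}$ channels.*

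*Consequently, for fixed $d\ge3$, translating max GNNs with $n$ channels into simple sum GNNs or simple mean GNNs takes $2^{\Theta(2^n)}$ channels and neurons in the worst case.*

*Proof.* By Lemma 10, $\mathcal D_n$ tests $<_q$. Theorem 4 gives the lower bounds, and Proposition 9 gives the upper bound. □

For fixed $d$, the network $\mathcal D_n$ has $O(n)$ neurons, but writing out its weights takes $s=\Theta(2^n)$ bits. Measured against this description length, the lower bound is $2^{\Omega(s)}$.

## 6 GNNs with Real Features

Standard injective encodings show that Theorem 11 needs its assumptions.

**Proposition 12.** *Every ACR-GNN(`max`) with $n$ channels is equivalent to an ACR-GNN(`mean`) with real features and $n$ channels, and to a rational ACR-GNN(`sum`) with $n+1$ channels.*

*Proof.* Each max channel carries finitely many values $u_1,u_2,\dots$. With mean, send the square root of the $i$th prime in place of $u_i$. These roots are linearly independent over $\mathbb Q$, so the result determines which values were sent. With sum, obtain $|G|$ from one readout and send $(|G|+1)^i$, as in Xu et al. (2019) and HW's Theorem 12. The digits of the result in base $|G|+1$ determine which values were sent. □

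Real weights do not remove the blow-up under two common assumptions. A GNN is *Lipschitz* if all its combination functions are Lipschitz. This covers feedforward networks with real weights and ReLU, sigmoid, or tanh activations. A GNN has a *margin* if, for some $\gamma>0$, the final vectors of any accepted and any rejected pointed graph are at distance at least $\gamma$.

The next argument uses counting and rewiring, in the spirit of Grohe and Rosenbluth (2024). It also applies to real node labels.

**Lemma 13.** *Take a frame with $A=\{a_1,\dots,a_q\}$ and $B=\{b_1,\dots,b_q\}$, for any $q$, and a Lipschitz ACR-GNN(`sum`) with $2CL<q-1$. For every $\gamma>0$, there are graphs $G,G'$ on the same nodes, lying over the frame by the same map, and a node $v$ over some $a_i$ such that:*

- *in $G$, $v$ has no neighbour over any $b_j$ with $j>i$;*
- *in $G'$, $v$ has a neighbour over $b_{i+1}$;*
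- *the final vectors of $v$ in $G$ and $G'$ are at distance less than $\gamma$.*

*Proof.* Add to $H$ all edges $a_ib_j$ with $j\le i$. Replace each node by $N$ copies and each edge by a complete bipartite graph. Let $G$ consist of two disjoint copies $G^0,G^1$ of the result.

Nodes over the same node of $H$ have equal vectors, and the Lipschitz condition gives $\lambda^{(\ell)}=O(N^\ell)$. So a local channel $t$ in layer $\ell_t$ carries values $f_t(h)=O(N^{\ell_t-1})$, indexed by the nodes $h$ of $H$.

Fix $\eta>0$. Call an index $j$ *$B$-good* if some integer vector $y\in[-N,N]^q$ has its last non-zero entry at $j$, has $y_j>0$, and satisfies

$$\Big|\sum_ky_kf_t(b_k)\Big|\le\eta N^{\ell_t-L}\quad\text{for all local }t.\tag{2}$$

Let $I$ be the set of the remaining indices. For vectors $y\in\{0,\dots,N\}^q$ supported in $I$, the sums in (2) are $O(N^{\ell_t})$. Dividing their ranges into intervals of length $\eta N^{\ell_t-L}$ gives $O(N^{CL})$ cells.

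No two such vectors share a cell, since their difference, up to sign, would make an index in $I$ good. Thus $(N+1)^{|I|}=O(N^{CL})$, and $|I|\le CL$ for large $N$. Define *$A$-good* indices in the same way, using the nodes $a_k$ and the first non-zero entry. Again, at most $CL$ indices fail.

As $2CL<q-1$, there is an $A$-good $i$ such that $i+1$ is $B$-good. Let $z$ and $y$ be the respective witnesses. Form $Y^+$ by choosing $y_j$ nodes over $b_j$ in $G^0$ whenever $y_j>0$. Form $Y^-$ by choosing $-y_j$ nodes over $b_j$ in $G^1$ whenever $y_j<0$. Form $Z^+$ and $Z^-$ over $A$ from $z$ in the same way, but with $Z^+$ in $G^1$ and $Z^-$ in $G^0$.

The indices in $Y^+$ are at most $i+1$ and those in $Z^-$ are at least $i+1$, so these sets are completely joined. So are $Y^-$ and $Z^+$, whose indices are respectively at most $i$ and at least $i$. Obtain $G'$ by deleting these edges and completely joining $Y^+$ to $Z^+$ and $Y^-$ to $Z^-$. Any $v\in Z^+$ over $a_i$ satisfies the first two items.

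Each affected node has exchanged $Y^+$ with $Y^-$, or $Z^+$ with $Z^-$, in its neighbourhood. Let $e_\ell$ be the largest distance between the vectors of a node in $G$ and $G'$ after layer $\ell$. By (2) and its analogue for $z$,

$$e_0=0,\qquad e_\ell\le K\big(Ne_{\ell-1}+\eta N^{\ell-L}\big),$$

where $K$ is independent of $N$ and $\eta$. Induction gives $e_\ell\le K_\ell\,\eta N^{\ell-L}$, with $K_\ell$ also independent of $N$ and $\eta$. Choose $\eta$ so that $K_L\eta<\gamma$, and then choose $N$ large. □

**Theorem 14.** *Let $\mathcal N$ be a Lipschitz ACR-GNN(`sum`) with $C$ channels and $L$ layers.*

- *If $\mathcal N$ has a margin and is equivalent to $\mathcal D_n$, then $2CL\ge2^{(d-2)2^{n-1}+2}-1$. In particular, it has $2^{\Omega(d2^n)}$ neurons.*
- *If, on all graphs with labels in $[0,1]$, $\mathcal N$ outputs the largest neighbour label within error $\varepsilon>0$, then $CL\ge1/(4\varepsilon)-1$.*

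*Proof.* For the first item, apply Lemma 13 to the frame of Lemma 10, with $\gamma$ equal to the margin.

For the second, we may assume $\varepsilon<1/4$. Put $q=\lceil1/(2\varepsilon)\rceil-1$ and take the edgeless frame with $a_j$ and $b_j$ labelled $j/q$. In the two graphs of Lemma 13, the correct outputs at $v$ differ by at least $1/q$. The actual outputs must therefore differ by at least $\gamma=1/q-2\varepsilon>0$. Hence $2CL\ge q-1\ge1/(2\varepsilon)-2$. □

The second item partly answers the question of Rosenbluth, Toenshoff, and Grohe (2023). Their size bound $O(1/\varepsilon)$ for approximating a scalar max is optimal when the number of layers is bounded. At any depth, size $\Omega(\varepsilon^{-1/2})$ is necessary.

## 7 Conclusions

Among simple GNNs, max is the least expressive standard aggregation, yet replacing it by sum or mean can cost doubly exponentially many neurons, and never costs more. For rational mean GNNs, the thermometer encoding is optimal, and no simulation of max covers all rational values. In the other direction, mean can be exponentially cheaper than max as the label dimension grows.

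Two gaps remain. For simple sum GNNs of unrestricted depth, we place the cost of $\Diamond_R$ only between $\sqrt{\rho(R)}$ and $\rho(R)$. We also do not know the worst-case cost of translating a simple mean GNN into a max GNN when such a translation exists; Corollary 8 gives only a lower bound.

## AI Declaration

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## References

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. In *Proc. of ICLR*.

Corso, G.; Cavalleri, L.; Beaini, D.; Liò, P.; and Veličković, P. 2020. Principal neighbourhood aggregation for graph nets. In *Proc. of NeurIPS*.

de Wolf, R. 2003. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.* 32(3).

Doignon, J.-P.; Ducamp, A.; and Falmagne, J.-C. 1984. On realizable biorders and the biorder dimension of a relation. *J. Math. Psychol.* 28(1).

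Fiorini, S.; Massar, S.; Pokutta, S.; Tiwary, H. R.; and de Wolf, R. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2).

Grohe, M., and Rosenbluth, E. 2024. Are targeted messages more effective? In *Proc. of LICS*.

Hauke, S. P., and Wałęga, P. A. 2026. How aggregation functions affect the uniform expressiveness of graph neural networks. In *Proc. of KR*.

Kaibel, V., and Weltge, S. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53(2).

Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.

Rosenbluth, E. 2026. Lost in aggregation: On a fundamental expressivity limit of message-passing graph neural networks. arXiv:2603.14846.

Rosenbluth, E.; Toenshoff, J.; and Grohe, M. 2023. Some might say all you need is sum. In *Proc. of IJCAI*.

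Schönherr, M., and Lutz, C. 2026. Logical characterizations of GNNs with mean aggregation. In *Proc. of AAAI*.

Stiemke, E. 1915. Über positive Lösungen homogener linearer Gleichungen. *Math. Ann.* 76.

Wagstaff, E.; Fuchs, F. B.; Engelcke, M.; Posner, I.; and Osborne, M. A. 2019. On the limitations of representing functions on sets. In *Proc. of ICML*.

Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *Proc. of ICLR*.
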